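\documentclass[11pt]{article}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dn}{^{\downarrow}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{An optimal reduction from law-invariant risk portfolio optimization to utility-based shortfall risk}
\author{Claude}
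\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast solvers are now available for portfolio optimization under utility-based shortfall risk (UBSR), while other risk measures are still treated one family at a time. We show that a UBSR solver is enough for every law-invariant convex risk measure, and we determine, up to logarithms, how often it must be called. For $m$ scenarios with bounded losses, any such risk measure can be minimized over any compact convex set to accuracy $\eps$ by solving $O(\eps^{-2/5}\log^{13/5}(m/\eps))$ UBSR problems over the same set, each to duality gap $\eps/4$. The bound does not depend on the risk measure, the number of assets, or the conditioning of the data. One more logarithmic factor covers any number of risk constraints, including second-order stochastic dominance. The algorithm is a center-of-gravity method on pairs of quantile functions, started from a Laplace wavelet density. Conversely, every deterministic method needs $\Omega(\eps^{-2/5}/\log^{6/5}(1/\eps))$ calls, even when the solver is exact, the portfolios are long-only, and the risk measure is coherent.
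\end{abstract}

\section{Introduction}

Most convex risk measures used in portfolio selection are \textit{law-invariant}: they depend only on the distribution of the loss. Examples are Conditional Value at Risk (CVaR) (Rockafellar \& Uryasev, 2000), spectral risk measures (Acerbi, 2002), \textit{utility-based shortfall risk} (UBSR) (F\"ollmer \& Schied, 2002), and their worst cases over divergence balls or over sets of preferences (Delage et al., 2022). Second-order stochastic dominance constraints (Dentcheva \& Ruszczy\'nski, 2003) are also bounds on a risk measure of this kind.

Large-scale algorithms are usually designed for one of these families. There are splitting methods for CVaR (Luxenberg et al., 2025) and for rank-based losses (Xiao et al., 2023). For UBSR, Xiao et al.\ (2025) developed an alternating direction method of multipliers (ADMM) whose projection step reduces to one scalar equation. Their solver takes a whole convex loss function as an input. This freedom suggests using it as a subroutine: choose a loss function, solve the UBSR problem, and use the answer to choose the next loss function.

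Duality theory gives some support to this plan. The multipliers of stochastic dominance constraints are utility functions (Dentcheva \& Ruszczy\'nski, 2003, 2004), a fact used in the stochastic gradient methods of Dai et al.\ (2023) and Cen et al.\ (2024). Pichler (2015) wrote a spectral risk measure as an infimum of penalized expected losses. B\"auerle and Glauner (2021) used this formula to split spectral risk minimization into an inner expected utility problem and an outer search over convex functions. For CVaR the outer search involves a single number, but in general it runs over a function space. To our knowledge, the number of inner problems that this search requires has not been determined.

In this paper, we show that the answer for the whole law-invariant class is $\widetilde\Theta(\eps^{-2/5})$. Equivalently, the best worst-case error after $T$ calls to a UBSR solver is $T^{-5/2}$ up to logarithms. Theorem~\ref{thm:upper} gives the upper bound. It assumes no smoothness or curvature, allows inexact solves, and uses only loss functions that the ADMM of Xiao et al.\ (2025) accepts. Theorem~\ref{thm:lower} gives the matching lower bound for deterministic methods, which may submit arbitrary convex loss functions and receive exact primal and dual solutions. Both theorems count solver calls. The work between calls involves neither the return matrix nor the portfolio constraints, and we do not bound its arithmetic cost.

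Several ingredients come from earlier work. The loss function that we attach to a quantile function and a spectrum is essentially the minimizer in Pichler's formula, and the resulting primal--dual cut resembles that of projective splitting (Eckstein \& Svaiter, 2008). The center-of-gravity method is due to Levin (1965) and Newman (1965). Laplace wavelet densities come from Bayesian inverse problems (Lassas et al., 2009), and adaptive dyadic partitions from Birman and Solomyak (1967). Bullins et al.\ (2026) showed in the subgradient model that small function classes allow faster rates. Our lower bound uses a resisting oracle (Nemirovski \& Yudin, 1983) and the balancing potential of Spencer (1977). Table~\ref{tab:comparison} lists the closest studies.

\begin{table}[t]
\caption{Related approaches. The subproblems differ, so the last column does not compare running times.}\label{tab:comparison}
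\centering\small
\begin{tabular}{P{3.5cm}P{3.2cm}P{3.6cm}P{4.1cm}}
\toprule
Reference & Risk model & Subproblem & Guarantee\\
\midrule
B\"auerle and Glauner (2021) & Spectral & Expected utility problem & Discretization error of the outer search\\
Cen et al.\ (2024) & Stochastic dominance & Stochastic gradient step & $\widetilde O(\eps^{-2})$ steps\\
Xiao et al.\ (2025) & UBSR & Quadratic program and projection & $O(\eps^{-2})$ steps, with a data-dependent constant\\
This paper & Every law-invariant convex risk measure & UBSR problem & $\widetilde O(\eps^{-2/5})$ calls, with a matching lower bound\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:prelim} defines the problem and the solver. Section~\ref{sec:upper} presents the algorithm and its analysis. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conclusion} concludes.

\noindent\textbf{Notation.} There are $m$ equally likely scenarios, and $[m]=\{1,\dots,m\}$. For $a,b\in\R^m$ we write $\ip ab=a^\top b/m$ and $\E\,l(a)=\frac1m\sum_i l(a_i)$. A scalar added to a vector is added to every entry. The set of densities is $\D=\{s\in\R^m_+:\ip s{\mathbf 1}=1\}$. Conjugates and subgradients of functions on $\R^m$ refer to $\ip\cdot\cdot$. The nonincreasing rearrangement of $a$ is $a\dn$, so that $\ip ab\le\ip{a\dn}{b\dn}$. We write $x_+=\max\{x,0\}$, and a tilde hides powers of $\log(m/\eps)$.

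\section{Preliminaries}\label{sec:prelim}

This section states the optimization problem, describes what a UBSR solver returns, and recalls two facts about log-concave densities.

\subsection{Law-Invariant Risk Measures}

\begin{definition}
A law-invariant convex risk measure is a convex function $\varrho:\R^m\to\R$ that is nondecreasing in each coordinate, invariant under permutations, and satisfies $\varrho(z+t)=\varrho(z)+t$ for $t\in\R$. It is coherent if it is also positively homogeneous.
\end{definition}

The argument $z$ is a vector of losses. The conjugate $\varrho^*$ is permutation invariant and equals $+\infty$ outside $\D$. We study the problem
\begin{equation}\label{p:main}
\mathrm{OPT}=\min_{w\in\W}\ \varrho(z(w)).
\end{equation}

\begin{assumption}\label{ass:market}
The set $\W\subset\R^n$ is nonempty, compact and convex. The map $z:\W\to[0,1]^m$ has continuous convex components.
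\end{assumption}

In portfolio selection, $z(w)=-Rw$ for a return matrix $R$, after an affine change of units. Thus $\eps$ is measured relative to the range of the losses. A minimum expected return can be included in $\W$, and a mean--risk objective $(1-\alpha)\varrho(z)+\alpha\ip{\mathbf 1}z$ with $\alpha\in[0,1]$ is again a law-invariant convex risk measure.

\subsection{UBSR Solvers}

Let $l:\R\to\R$ be convex, nondecreasing and nonconstant, and let $\lambda>\inf l$. The associated UBSR is
\[
S(z)=\inf\{t\in\R:\ \E\,l(z-t)\le\lambda\}.
\]
It is a law-invariant convex risk measure, and $\E\,l(z-S(z))=\lambda$. A subgradient $\sigma\in\partial S(z)$ is normal to the set $\{\E\,l\le\lambda\}$ at $z-S(z)$. By Slater's condition there is then a number $\rho>0$ with
\begin{equation}\label{eq:subgrad}
\sigma_i\in\rho\,\partial l(z_i-S(z)),\qquad i\in[m].
\end{equation}

\begin{definition}
A $\delta$-solver receives $(l,\lambda)$ and returns a portfolio $w\in\W$, its losses $z(w)$, and a density $\sigma\in\D$ with duality gap at most $\delta$:
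\begin{equation}\label{eq:solver}
S(z(w))+S^*(\sigma)-\min_{w'\in\W}\ip\sigma{z(w')}\le\delta .
\end{equation}
It is exact if $\delta=0$. A method knows $\varrho$ and $\W$, and learns about $z(\cdot)$ only by calling the solver.
\end{definition}

An exact answer is a pair such that $\sigma\in\partial S(z(w))$ and $w$ minimizes $\ip\sigma{z(\cdot)}$. These are the optimality conditions for minimizing $S$ over the convex set $z(\W)+\R^m_+$, so an exact answer exists. In the ADMM of Xiao et al.\ (2025), $\sigma$ is the rescaled multiplier of the splitting constraint. If the answer is exact and $l$ is differentiable, \eqref{eq:subgrad} determines $\sigma$ from $z(w)$.

\subsection{Preliminaries on Log-Concave Densities}

\begin{lemma}\label{lem:logconcave}
Let $\pi$ be a probability measure with a log-concave density on a Euclidean space.
\begin{enumerate}
\item[(a)] (Lov\'asz \& Vempala, 2007, Lemma 5.12) Every closed half-space containing the barycenter of $\pi$ has measure at least $1/e$.
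\item[(b)] (Pr\'ekopa, 1973) For convex sets $F$ and $G$, $\pi(\frac12F+\frac12G)\ge\sqrt{\pi(F)\pi(G)}$.
\end{enumerate}
\end{lemma}

\section{A Center-of-Gravity Method for Law-Invariant Risk}\label{sec:upper}

In this section, we first turn problem~\eqref{p:main} into the task of emptying a convex set. We then show that one solver call removes a large neighborhood of a chosen point of this set, and finally we explain how to choose the points. Throughout, $0<\eps\le1/2$ and $\delta=\eps/4$.

\subsection{Problem Reformulation}

Let $\X$ be the set of pairs $(y,s)\in[0,1]^m\times\D$ in which both vectors are nonincreasing. Such a pair is a guess for the sorted optimal losses and the sorted optimal density. Suppose that call $t$ uses the UBSR $S_t$ and returns $(w_t,\sigma_t)$. Put
\[
q_t=z(w_t)\dn,\qquad v_t=S_t(q_t)+S_t^*(\sigma_t)-\delta .
\]
By \eqref{eq:solver}, $v_t\le\ip{\sigma_t}{z(w)}$ for every $w\in\W$. Define
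\begin{equation}\label{eq:V}
V=\bigl\{(y,s)\in\X:\ \varrho(y)+\varrho^*(s)+\eps\le\ip s{q_t}+\ip{\sigma_t\dn}y-v_t\ \text{ for every call $t$ so far}\bigr\}.
\end{equation}
This set is compact and convex. It equals $\X$ before the first call and can only shrink.

\begin{lemma}\label{lem:V}
(a) Suppose $V=\emptyset$. Let $\theta$ minimize $\varrho(\sum_t\theta_tq_t)$ over probability vectors, and let $\hat w=\sum_t\theta_tw_t$. Then $\varrho(z(\hat w))\le\mathrm{OPT}+\eps$.

(b) Every $(y,s)\in V$ satisfies $S_t(y)+S_t^*(s)-\ip sy\ge3\eps/4$ for every call $t$.
\end{lemma}

\begin{proof}
(a) Let $\hat q=\sum_t\theta_tq_t$. By optimality, some $s\in\partial\varrho(\hat q)$ satisfies $\ip s{q_t-\hat q}\ge0$ for all $t$. Hence
\[
\ip{s\dn}{q_t}\ge\ip s{\hat q}=\varrho(\hat q)+\varrho^*(s\dn).
\]
Let $w^*$ solve \eqref{p:main} and put $y=z(w^*)\dn$. Then $\ip{\sigma_t\dn}y\ge v_t$ for all $t$. Since $(y,s\dn)\in\X\setminus V$, these inequalities give $\varrho(\hat q)<\mathrm{OPT}+\eps$. Now take $s'\in\partial\varrho(z(\hat w))$. Since $s'\ge0$ and the components of $z(\cdot)$ are convex,
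\[
\varrho(z(\hat w))\le\sum_t\theta_t\ip{s'}{z(w_t)}-\varrho^*(s')\le\ip{(s')\dn}{\hat q}-\varrho^*(s')\le\varrho(\hat q).
\]

(b) Insert into \eqref{eq:V} the three Fenchel inequalities $\varrho(y)+\varrho^*(s)\ge\ip sy$, $\ip s{q_t}\le S_t(q_t)+S_t^*(s)$ and $\ip{\sigma_t\dn}y\le S_t(y)+S_t^*(\sigma_t)$.
\end{proof}

Thus a call removes every pair whose Fenchel gap for $S_t$ is small, whatever the solver answers.

\subsection{Tangent Loss Functions}

Fix $(\bar y,\bar s)\in\X$. Let $l_0$ be the convex function with $l_0(0)=0$ whose right derivative at $v$ is
\[
0\quad(v<0),\qquad \max\{\bar s_i:\bar y_i\le v\}\quad(0\le v<1),\qquad m\quad(v\ge1),
\]
where an empty maximum is $0$. Then $\bar s_i\in\partial l_0(\bar y_i)$ for every $i$. The slopes of $l_0$ lie in $[0,m]$, and the slopes of $l_0^*$ on $[0,m]$ lie in $[0,1]$. The \textit{tangent query} at $(\bar y,\bar s)$ is
\begin{equation}\label{eq:query}
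l(v)=\min_u\Bigl\{l_0(u)+\frac{2m^2}{\eps}(u-v)^2\Bigr\},\qquad \lambda=\E\,l_0(\bar y)+\frac\eps8 .
\end{equation}
This Moreau envelope is nondecreasing, continuously differentiable and piecewise quadratic. It satisfies $l\le l_0$, and $l^*\le l_0^*+\eps/8$ on $[0,m]$.

To describe the neighborhood that this query removes, we rescale the density. Let $J=\lfloor\log_2m\rfloor+1$, and pad all vectors with zeros to length $2^J-1$. Divide the indices into \textit{blocks} $\{2^j,\dots,2^{j+1}-1\}$, $0\le j<J$, and put $r_i=2^js_i/m$ for $i$ in block $j$. From now on we identify $(y,s)$ with $x=(y,r)\in\R^{2(2^J-1)}$. If $x\in\X$, then $s_i\le m/i$. Hence both $y$ and $r$ take values in $[0,1]$ and are nonincreasing on each block.

A \textit{cell} is an interval obtained from a block by halving it zero or more times. Let $k$ be a power of two, chosen later. For a cell $I$ in block $j$, with first index $i_0$ and last index $i_1$, define
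\[
\chi_I(x)=k^2\,2^{-j}|I|\,(y_{i_0}-y_{i_1}+r_{i_0}-r_{i_1}),\qquad
A_I(x)=\frac1{|I|}\sum_{i\in I}(|y_i|+|r_i|).
\]
The six \textit{coarse values} of $x$ on $I$ are the first entry, the last entry and the mean of $y$ on $I$, and the same three numbers for $r$. Let $C_I(x)$ be the sum of their absolute values. A partition $\Pa$ of the indices into cells defines the norm
\begin{equation}\label{eq:norm}
\|x\|_\Pa=\frac{32}{\eps k^2}\sum_{I\in\Pa}A_I(x)+\frac{32mk^2}{\eps}\sum_{I\in\Pa}C_I(x).
\end{equation}
Note that $\chi_I$ is linear and that $|\chi_I(x)|\le k^2C_I(x)\le\|x\|_\Pa$ for $I\in\Pa$.

\begin{lemma}\label{lem:tangent}
Let $\bar x\in\X$ satisfy $\chi_I(\bar x)\le2$ for all $I\in\Pa$. After the tangent query at $\bar x$, no $x\in V$ satisfies $\|x-\bar x\|_\Pa\le2$.
\end{lemma}

\begin{proof}
Let $x\in\X$ with $\|x-\bar x\|_\Pa\le2$, and set
\[
E_1=\E\,l_0(y)-\E\,l_0(\bar y),\qquad E_2=\E\,l_0(\bar y)+\E\,l_0^*(s)-\ip s{\bar y},\qquad E_3=\ip s{\bar y-y}.
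\]
Padded indices contribute zero to these sums and also satisfy $\bar s_i\in\partial l_0(\bar y_i)$. We bound the contribution of a cell $I\in\Pa$ in block $j$. Write $A=A_I(x-\bar x)$, $C=C_I(x-\bar x)$, $a=\bar y_{i_0}-\bar y_{i_1}$ and $b=\bar s_{i_0}-\bar s_{i_1}$. The hypothesis and $\bar r_{i_1}\le1$ give
\[
2^{-j}|I|\,a\le2k^{-2},\qquad |I|\,b/m\le2k^{-2},\qquad |I|\,\bar s_{i_1}/m\le1 .
\]
For $i\in I$, monotonicity places $y_i$ within $C$ of $[\bar y_{i_1},\bar y_{i_0}]$ and $s_i$ within $2^{-j}mC$ of $[\bar s_{i_1},\bar s_{i_0}]$. On the first interval the slopes of $l_0$ lie in the second, and on the second the slopes of $l_0^*$ lie in the first. Therefore
\begin{align*}
l_0(y_i)-l_0(\bar y_i)&\le\bar s_{i_1}(y_i-\bar y_i)+b|y_i-\bar y_i|+mC,\\
l_0^*(s_i)-l_0^*(\bar s_i)-\bar y_i(s_i-\bar s_i)&\le a|s_i-\bar s_i|+2^{-j}mC,\\
s_i(\bar y_i-y_i)&\le\bar s_{i_1}(\bar y_i-y_i)+b|y_i-\bar y_i|+2^{-j}mC .
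\end{align*}
The left sides are the terms of $E_1$, $E_2$ and $E_3$. Sum over $I$ and divide by $m$. Since $|I|\le m$ and the mean of $y-\bar y$ on $I$ is at most $C$ in absolute value, each result is at most $2k^{-2}A+2mC$. Summing over the cells gives $E_1,E_2,E_3\le\eps/8$.

The bound on $E_1$ gives $\E\,l(y)\le\lambda$, that is, $S(y)\le0$. Also
\[
S^*(s)=\sup\{\ip sz:\E\,l(z)\le\lambda\}\le\lambda+\E\,l^*(s).
\]
Hence $S(y)+S^*(s)-\ip sy\le\eps/4+E_2+E_3\le\eps/2$. By Lemma~\ref{lem:V}(b), $x\notin V$.
\end{proof}

\subsection{The Algorithm and Its Complexity}

For a cell $I$ with $|I|\ge2$, the Haar vector $h_I$ equals $1$ on the first half of $I$, $-1$ on the second half, and $0$ elsewhere. These vectors and the indicators of the blocks form a basis. Let $\|x\|_H$ be the sum of the absolute values of the coefficients of $y$ and $r$ in this basis. For a monotone vector with values in $[0,1]$ on a block, the Haar coefficients of any one scale have absolute sum at most $1/2$. Consequently,
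\begin{equation}\label{eq:haar}
\|x\|_H\le2J^2\qquad\text{for all }x\in\X .
\end{equation}
Let $\pi_0$ be the probability measure with density proportional to $e^{-k\|x\|_H}$. Under $\pi_0$, the coefficients are independent Laplace variables of variance $2/k^2$.

Algorithm~\ref{alg:main} cuts this measure through its barycenter. Lemma~\ref{lem:tangent} applies only when the partition is fine enough for the current point, and the barycenter moves. To keep the partition small, a cell is split only after it has been penalized $N$ times. Each penalty removes a fixed fraction of the mass, which pays for the new cells. For a large absolute constant $K$, we put
\begin{equation}\label{eq:params}
N=\lceil K\ln(2mk/\eps)\rceil,\qquad k=\text{the least power of two with }\eps k^{5/2}\ge320N^{3/2}.
\end{equation}
Then $N=O(\log(m/\eps))$ and $k=O(\eps^{-2/5}N^{3/5})$.

\begin{algorithm}[ht]
\caption{Center-of-Gravity Method for Problem~\eqref{p:main}}\label{alg:main}
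\DontPrintSemicolon
\textbf{Initialize:} Let $f$ be the density of $\pi_0$ and $V=\X$. Form $\Pa$ by cutting block $j$ into $\min\{k,2^j\}$ equal cells, for each $j$.\;
\While{$V\ne\emptyset$}{
Let $c$ be the barycenter of $f$.\;
\eIf{some $I\in\Pa$ has $\chi_I(c)>1$}{
Penalize $I$: set $f(x)\gets f(x)\exp(-\chi_I(x)_+)$.\;
If $I$ has now been penalized $N$ times, replace it in $\Pa$ by its two halves.\;
}{
If some $\bar x\in V$ has $\|\bar x-c\|_\Pa\le1$, make the tangent query \eqref{eq:query} at $\bar x$ and update $V$.\;
If $V\neq\emptyset$, choose a linear functional $g$ with $|g(\cdot)|\le\|\cdot\|_\Pa$ and $g(x-c)\ge1$ for all $x\in V$. Cut: set $f$ to zero on $\{x:g(x-c)<0\}$.\;
}
}
\Return the portfolio $\hat w$ of Lemma~\ref{lem:V}(a).\;
\end{algorithm}

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{ass:market} holds, and let $\varrho$ be any law-invariant convex risk measure. With an $(\eps/4)$-solver, Algorithm~\ref{alg:main} returns $\hat w\in\W$ with $\varrho(z(\hat w))\le\mathrm{OPT}+\eps$ after at most
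\[
N^2k=O\bigl(\eps^{-2/5}\log^{13/5}(m/\eps)\bigr)
\]
calls. The implied constant is absolute.
\end{theorem}

\begin{proof}
\textit{Step 1: each iteration removes mass.} If a query is made, then $\chi_I(\bar x)\le\chi_I(c)+1\le2$ for all $I\in\Pa$. By Lemma~\ref{lem:tangent}, the updated $V$ has no point within distance $1$ of $c$. The same is true if no query is made. So $g$ exists by the separation theorem.

The function $f$ stays log-concave with positive integral. By Lemma~\ref{lem:logconcave}(a), a cut multiplies $\int f$ by at most $1-e^{-1}$. A penalty multiplies it by at most $1-e^{-1}(1-e^{-1})$, because $f$ shrinks by a factor of at least $e$ on the half-space $\{\chi_I\ge\chi_I(c)\}$. Both numbers are below $e^{-1/4}$.

Suppose that $V$ still contains a point $x^*$ after $T=N^2k$ iterations, and fix this run. At its end,
\begin{equation}\label{eq:massupper}
\int f\le e^{-T/4}.
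\end{equation}
We derive a contradiction by showing that more mass survives near $x^*$. Let $\I$ be the set of all cells that have belonged to $\Pa$. There were at most $T/N$ splits, so $|\I|\le Jk+2Nk\le3Nk\le T$.

\textit{Step 2: the fine part of a cut is small.} Consider a cut $g$, made with the partition $\Pa$. By the sum rule for subdifferentials, $g=g'+g''$, where $|g'|$ and $|g''|$ are bounded by the first and second terms of \eqref{eq:norm}. Let $\Pi$ replace the entries of $y$ and $r$ by their means on the cells of $\Pa$, and put $\phi_g(\xi)=g'(\xi-\Pi\xi)$. Since $A_I(\Pi\xi)\le C_I(\xi)$,
\begin{equation}\label{eq:coarsepart}
|g(\xi)-\phi_g(\xi)|\le\frac{64mk^2}\eps\sum_{I\in\I}C_I(\xi).
\end{equation}
The vector $\xi-\Pi\xi$ is the sum of the Haar terms of $\xi$ on cells $I'$ contained in some $I\in\Pa$. For such a term, in either component, $|g'(h_{I'})|\le\frac{32}{\eps k^2}|I'|/|I|$. Moreover $\sum_{I'\subseteq I}(|I'|/|I|)^2\le2$. Under $\pi_0$, the variable $\phi_g$ is therefore a sum of independent Laplace variables whose variances $\beta_i$ satisfy
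\[
\sum_i\beta_i\le\frac2{k^2}\cdot4|\I|\cdot\Bigl(\frac{32}{\eps k^2}\Bigr)^2\le\frac{24576\,N}{\eps^2k^5}\le\frac1{4N^2}.
\]
The last step uses \eqref{eq:params} and is the source of the exponent $2/5$. It follows that
\[
\int e^{2N\phi_g}\,d\pi_0=\prod_i(1-2N^2\beta_i)^{-1}\le2,
\]
and so $\pi_0(|\phi_g|>1/2)\le4e^{-N}$. For $K$ large, $4Te^{-N}\le1/4$. Thus, with probability at least $3/4$, we have $|\phi_g|\le1/2$ for all cuts of the run.

\textit{Step 3: a small-ball estimate.} Put $\tau=\eps/(128mk^2T)$ and
\[
Q=\{\xi:\ |\phi_g(\xi)|\le1/2\text{ for every cut }g,\quad C_I(\xi)\le\tau\text{ for every }I\in\I\}.
\]
Each coarse value is a signed sum of at most $J$ coefficients, so its variance under $\pi_0$ is at most $2J$. By Chebyshev's inequality, all $6|\I|$ coarse values lie in $[-7T,7T]$ with probability at least $3/4$. Cover $[-7T,7T]^{6|\I|}$ by cubes of side $\tau/6$. For one of these cubes, the convex set $F$ of vectors with coarse values in the cube and all $|\phi_g|\le1/2$ has measure at least $\frac12\lceil84T/\tau\rceil^{-6|\I|}$. Now $\frac12F+\frac12(-F)\subseteq Q$, and $\pi_0$ is symmetric. Lemma~\ref{lem:logconcave}(b) gives $\pi_0(Q)\ge\pi_0(F)$, and hence
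\begin{equation}\label{eq:smallball}
-\ln\pi_0(Q)=O\bigl(Nk\,(N/K+\ln N)\bigr),
\end{equation}
with a constant that does not depend on $K$.

\textit{Step 4: the set $x^*+Q$ survives.} Let $\xi\in Q$. By \eqref{eq:coarsepart}, $|g(\xi)|\le1$ for every cut. Since $x^*$ belonged to $V$ throughout, no cut removed $x^*+\xi$.

It remains to bound the penalties. A singleton cell has $\chi_I=0$. Every other cell of $\I$ has $2^{-j}|I|\in\{1/k,1/(2k),\dots\}$. Over the cells of one block and one length, the nonnegative numbers $y^*_{i_0}-y^*_{i_1}+r^*_{i_0}-r^*_{i_1}$ sum to at most $2$. Hence $\sum_{I\in\I}\chi_I(x^*)\le4Jk$. Each cell is penalized at most $N$ times, so the total penalty at $x^*+\xi$ is at most $4NJk+Tk^2\tau\le4NJk+1$.

By \eqref{eq:haar}, translation by $x^*$ lowers the density of $\pi_0$ by a factor of at most $e^{2J^2k}$. We conclude that
\[
\int f\ge e^{-2J^2k-4NJk-1}\,\pi_0(Q).
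\]
Combine this with \eqref{eq:massupper}, \eqref{eq:smallball} and $J\le2N/K$, and divide by $N^2k$. The result is $1/4=O(1/K+(\ln N)/N)$. Since $N\ge K$, this is false for a large absolute $K$. So $V$ is empty after at most $T$ iterations, each with at most one call, and Lemma~\ref{lem:V}(a) completes the proof.
\end{proof}

The theorem extends to risk constraints. Second-order stochastic dominance over a benchmark is the case in which CVaR is constrained at every level.

\begin{corollary}
Suppose Assumption~\ref{ass:market} holds. Let $\varrho_0$ and $\varrho_a$, with $a$ in any index set, be law-invariant convex risk measures. Suppose that
\[
v^*=\min\{\varrho_0(z(w)):\ w\in\W,\ \varrho_a(z(w))\le b_a\text{ for all }a\}
\]
is feasible. Then $O(\eps^{-2/5}\log^{18/5}(m/\eps))$ calls to an $(\eps/8)$-solver yield $w\in\W$ with $\varrho_0(z(w))\le v^*+\eps$ and $\varrho_a(z(w))\le b_a+\eps$ for all $a$.
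\end{corollary}

\begin{proof}
For $v\in\R$, let $\varrho^v=\max\{\varrho_0-v,\sup_a(\varrho_a-b_a)\}$. Each $\varrho_a$ is $1$-Lipschitz in the maximum norm, so feasibility makes $\varrho^v$ finite. It is therefore a law-invariant convex risk measure. Minimize it to accuracy $\eps/2$ by Theorem~\ref{thm:upper}, and accept $v$ if the output has value at most $\eps/2$. Every $v\ge v^*$ is accepted, and $v^*\in[\varrho_0(0),\varrho_0(0)+1]$. Bisection finds an accepted $v\le v^*+\eps/2$ in $O(\log(1/\eps))$ runs. The output of that run has the stated properties.
\end{proof}

\begin{remark}
Theorem~\ref{thm:upper} also holds for a solver that minimizes the expected loss $S(z)=\E\,l(z)$ and returns $\sigma\in\R^m_+$ satisfying \eqref{eq:solver}. Lemma~\ref{lem:V} is unchanged, and in Lemma~\ref{lem:tangent} the Fenchel gap is at most $E_1+E_2+E_3+\eps/8\le\eps/2$. So $\widetilde O(\eps^{-2/5})$ expected utility problems are also enough.
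\end{remark}

\section{A Matching Lower Bound}\label{sec:lower}

In this section, we prove that the exponent $2/5$ cannot be improved. Notation local to Section~\ref{sec:upper} is reused with new meanings.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. For every $T\ge2$ there are $m=O(T^2\log T)$ and a law-invariant coherent risk measure $\varrho$ on $\R^m$ such that the following holds for the standard simplex $\W\subset\R^{T+2}$. For every deterministic method that makes at most $T$ calls, there are a linear map $z:\W\to[0,1]^m$ and an exact solver for which the output $w\in\W$ satisfies
\[
\varrho(z(w))-\mathrm{OPT}\ge c_0\,T^{-5/2}(\log T)^{-3}.
\]
\end{theorem}

We build the market while the method runs. Each answer carries noise, which averaging removes only slowly. Avoiding the noise requires moving some other scenarios in directions not yet revealed. A loss function could force such a move if it were strongly curved at the noisy scenarios or nearly linear at the movable ones. The market contains a costly hedge that is attractive to exactly these loss functions, so they also lead to poor answers.

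\subsection{The Hard Instance}

Set
\[
d=10T\lceil\log_2(2T)\rceil,\quad M=4T,\quad h=\frac1{8d},\quad B=\sqrt{2d\ln(2d)},\quad\gamma=\frac h{2B},\quad b=\frac{h\gamma}{2400},
\]
and let $u_k=(2k-M-1)/M$ for $k\in[M]$. There are $m=6dM$ scenarios in $2d$ groups. Each group has $M$ \textit{upper}, $M$ \textit{lower} and $M$ \textit{middle} scenarios. Groups $1,\dots,d$ are \textit{free}, and groups $d+1,\dots,2d$ are \textit{tied}. The center of group $j$ is $2hj$ if it is free and $\frac14+2hj$ if it is tied. Let $c\in\R^m$ assign to each scenario the center of its group.

Put $\bar s_j=1+h(2j-2d-1)$. Define $s\in\D$ to be $\bar s_j$ on a tied group $j$. On a free group $j$, let it be $\bar s_j+h$, $\bar s_j-h$ and $\bar s_j+hu_k/4$ on the upper, lower and $k$th middle scenarios. Let
\[
\Psi=\Bigl\{\psi\in[-1,1]^d:\ \sum_j\psi_j=\sum_jj\psi_j=0\Bigr\},
\]
and obtain $s^\psi\in\D$ from $s$ by adding $h\psi_j$ on group $d+j$, for each $j\in[d]$. Note that $\ip{s^\psi}c=\ip sc$. The risk measure is
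\[
\varrho(z)=\max_{\psi\in\Psi}\ip{(s^\psi)\dn}{z\dn},
\]
which is law-invariant and coherent.

A \textit{link} is a triple $(e_q,f_q,a_q)\in[-1,1]^d\times\Psi\times[0,\frac12]$. Given links $1,\dots,r$, we define a polytope $Z_r$ of loss vectors. Its parameters are $\beta\in\R$, numbers $U_j,L_j,p_{jk}\in[-h,h]$, and weights $\mu_0,\dots,\mu_r\ge0$ with sum at most $1$. The entries of $z-c$ are
\[
\begin{array}{l|ccc}
&\text{upper}&\text{lower}&k\text{th middle}\\\hline
\text{free group }j&U_j&L_j&p_{jk}\\[2pt]
\text{tied group }d+j&\beta+h(1-\frac{\mu_0}4)&\beta-h(1-\frac{\mu_0}4)&\beta+\frac h4\bigl(u_k+\sum_{q=1}^r\mu_qf_{qj}\bigr)
\end{array}
\]
Write $\bar p_j=\frac1M\sum_kp_{jk}$ and $\tau_q=1-\mu_0-\dots-\mu_q$. The constraints are
\begin{equation}\label{eq:constraints}
\ip s{z-c}=b\mu_0,\qquad\frac1d\sum_j(U_j-L_j)\le\frac{\gamma\mu_0}4,\qquad\frac1d\,e_q^\top\bar p\ge\gamma(\tau_q-a_q)\quad(q\in[r]).
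\end{equation}
Here $\mu_0$ is the weight of the hedge and the $f_q$ are the noise vectors. We call $\tau_r$ the \textit{clean weight}.

The polytope is nonempty, as one sees by taking $\mu_0=1$ and $U=L=p=0$. The first constraint determines $\beta$ and gives $|\beta|\le h+2b\le2h$. Thus free losses lie in $[h,\frac14+h]$ and tied losses lie in $[\frac12-h,\frac34+3h]$.

To \textit{solve} a query on $Z_r$ means to select $\hat z\in Z_r$, with its parameters, and $\sigma\in\partial S(\hat z)$ such that $\hat z$ minimizes $\ip\sigma\cdot$ on $Z_r$. By averaging, we take $\sigma$ constant on the upper scenarios of each group, and likewise on the lower ones. Whenever we solve a query, we record two vectors in $\R^d$. One is $\bar p$. The other is $\eta$, where $\eta_j$ is the sum of $\sigma$ over the middle scenarios of group $d+j$.

New links obey three rules.
\begin{enumerate}
\item[(R1)] $e_{r+1}$ is orthogonal to $e_1,\dots,e_r$ and to every recorded $\bar p$.
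\item[(R2)] $f_{r+1}$ is orthogonal to $f_1,\dots,f_r$ and to every recorded $\eta$.
\item[(R3)] Both vectors have squared Euclidean norm at least $d/2$, and both $\sum_{q\le r+1}e_q$ and $\sum_{q\le r+1}f_q$ have maximum norm at most $B$.
\end{enumerate}

\begin{lemma}\label{lem:links}
(a) The rules can be met as long as at most $d/10$ links are added and at most $d/5$ solutions are recorded.

(b) Setting $\mu_{r+1}=0$ maps $Z_{r+1}$ into $Z_r$. This map preserves the inner product with any vector that agrees on the tied groups with a density $\sigma$ recorded before link $r+1$ was added.

(c) A recorded point of $Z_r$ with clean weight at most $a_{r+1}$ belongs to $Z_{r+1}$, with $\mu_{r+1}=0$.
\end{lemma}

\begin{proof}
(a) Including the two equations of $\Psi$, each vector must satisfy at most $d/2$ homogeneous equations. A vertex of the corresponding section of $[-1,1]^d$ has at least $d/2$ entries equal to $\pm1$. Choose its sign to minimize $\sum_j\cosh(\alpha\Sigma_j)$, where $\Sigma$ is the new partial sum and $\alpha=B/d$. Averaging over the two signs shows that this potential grows by a factor of at most $\cosh\alpha\le e^{\alpha^2/2}$. Hence $\|\Sigma\|_\infty\le\ln(2d)/\alpha+d\alpha/2=B$.

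(b) The map changes only the middle tied scenarios, by a multiple of $f_{r+1,j}$ on group $d+j$. It preserves $\ip sz$ because $f_{r+1}\in\Psi$, and it preserves the other inner products by (R2). The remaining constraints of $Z_r$ do not involve $\mu_{r+1}$.

(c) By (R1), the new constraint reads $0\ge\gamma(\tau_r-a_{r+1})$.
\end{proof}

\subsection{The Effect of One Link}

The evenly spaced middle scenarios smooth out any kinks of the submitted loss. We use the following estimate once for the loss and once for a conjugate.

\begin{lemma}\label{lem:smooth}
Let $\varphi:\R\to\R$ be convex, $H>0$, $x\ge2/M$ and $|\zeta|\le Hx$. Let $v_k=v_0+Hu_k$ and $g_k\in\partial\varphi(v_k)$. Suppose that all $v_k$ and $v_k+\zeta$, $k\in[M]$, lie in $(v^-,v^+)$, and let $g^\pm\in\partial\varphi(v^\pm)$. Then
\[
\frac1M\sum_{k=1}^M\bigl[\varphi(v_k+\zeta)-\varphi(v_k)-g_k\zeta\bigr]\le(g^+-g^-)Hx^2 .
\]
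\end{lemma}

\begin{proof}
The $k$th term is at most $|\zeta|$ times the mass that the measure $\varphi''$ gives to the closed segment between $v_k$ and $v_k+\zeta$. The $v_k$ have spacing $2H/M$, so a point lies in at most $Mx/2+1\le Mx$ segments. The mass of $(v^-,v^+)$ is at most $g^+-g^-$.
\end{proof}

\begin{lemma}\label{lem:halve}
Let $(\hat z,\sigma)$ solve a query on $Z_r$ with clean weight $a+x$, where $a\in[0,\frac12]$ and $x\ge1/(2T)$. Record it, and add a link with $a_{r+1}=a$. Then any solution of the same query on $Z_{r+1}$ has clean weight at most $a+x/2$.
\end{lemma}

\begin{proof}
Translating $l$ and rescaling $(l,\lambda)$ changes $S$ only by a constant. By \eqref{eq:subgrad}, we may thus assume $S(\hat z)=0$, $\E\,l(\hat z)=\lambda$ and $\sigma_i\in\partial l(\hat z_i)$. Tied losses exceed free losses, so the mean of $\sigma$ over the tied scenarios lies in $[1,2]$. In particular, $l$ is $2$-Lipschitz on $(-\infty,\frac14+h]$. Let $\sigma_j^+$ and $\sigma_j^-$ be the upper and lower values of $\sigma$ on group $d+j$, and put $\Gamma=\frac1d\sum_j(\sigma_j^+-\sigma_j^-)\ge0$.

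Let $z'$ be a solution on $Z_{r+1}$, with clean weight $a+x'$, and let $\Delta=S(z')$. Lemma~\ref{lem:links}(b) gives $\Delta\ge\ip\sigma{z'-\hat z}\ge0$.

\textit{Step 1: multipliers.} The point $\hat z$ solves a linear program. So there are $\kappa\in\R$ and $\nu_0,\dots,\nu_r\ge0$, with complementary slackness, such that its parameters minimize
\[
\mathcal L=\ip\sigma z-\kappa\bigl(\ip s{z-c}-b\mu_0\bigr)+\nu_0\Bigl(\frac1d\sum_j(U_j-L_j)-\frac{\gamma\mu_0}4\Bigr)+\sum_{q=1}^r\nu_q\Bigl(\gamma(\tau_q-a_q)-\frac{e_q^\top\bar p}d\Bigr)
\]
when the constraints \eqref{eq:constraints} are dropped. The coefficient of $\beta$ vanishes. Thus $\kappa$ is the ratio of the means of $\sigma$ and $s$ over the tied scenarios, and $0<\kappa\le2$. The clean weight is positive, so $\mu_0$ can be increased and its coefficient is nonnegative. This says that
\begin{equation}\label{eq:hedge}
\frac{h\Gamma}{24}+\frac{\gamma\nu_0}4+\gamma\sum_{q=1}^r\nu_q\le\kappa b .
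\end{equation}
Hence $\Gamma\le1/2$, and both $6\nu_0$ and $6\sum_{q\ge1}\nu_q$ are at most $\kappa h/100$.

Define $\pi\in\R^m$ to equal $\sigma$ on the tied groups. On the upper, lower and middle scenarios of free group $j$, let $\pi_i$ be
\[
\kappa s_i-6\nu_0,\qquad\kappa s_i+6\nu_0,\qquad\kappa s_i+6\sum_{q=1}^r\nu_qe_{qj},
\]
respectively. Then $\mathcal L=\ip{\sigma-\pi}z+\mathcal L_1(\mu)$ for a function $\mathcal L_1$ of the weights alone, and $\hat z$ minimizes the two terms separately. This has two consequences. First, let $l_j$ equal $l$ within distance $h$ of the center of free group $j$, and $+\infty$ elsewhere. Minimality of the first term gives
\begin{equation}\label{eq:pisub}
\pi_i\in\partial l_j(\hat z_i)\qquad\text{for every scenario $i$ of free group }j.
\end{equation}
Second, on $Z_r$ we have $\ip\sigma z\ge\mathcal L$, that is, $\ip\pi z\ge\mathcal L_1(\mu)$, with equality at $\hat z$. So $\hat z$ minimizes $\ip\pi\cdot$ on $Z_r$, and Lemma~\ref{lem:links}(b) gives
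\begin{equation}\label{eq:pivalid}
\ip\pi{z'-\hat z}\ge0 .
\end{equation}

\textit{Step 2: adding noise is cheap.} Obtain $\tilde z$ from $\hat z$ by setting $\mu_{r+1}=x$. Its clean weight is $a$, so $\tilde z\in Z_{r+1}$ by (R1). Apply Lemma~\ref{lem:smooth} to $l$ on each tied group $d+j$, with $H=h/4$ and $\zeta=Hxf_{r+1,j}$, and with $v^\pm$ the upper and lower losses. The linear terms sum to zero by (R2). With \eqref{eq:hedge} we get
\[
\E\,l(\tilde z)\le\lambda+\frac{h\Gamma}{24}x^2\le\lambda+\kappa bx^2 .
\]
In group $d+j$, the upper loss exceeds the lower loss by more than $h$, and between them $l$ has slope at least $\sigma_j^-$. The average of the $\sigma_j^-$ is at least $1-\Gamma\ge1/2$. The upper tied scenarios have probability $1/6$. Since $S(\tilde z)\ge\Delta$, it follows that
\[
\lambda\le\E\,l(\tilde z-\Delta)\le\lambda+\kappa bx^2-\tfrac1{12}\min\{\Delta,h\}.
\]
As $12\kappa b<h$, this gives
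\begin{equation}\label{eq:Delta}
\Delta\le12\kappa bx^2 .
\end{equation}

\textit{Step 3: avoiding the noise is expensive.} Now put $H=\kappa h/4$ and $\zeta_j=Hxe_{r+1,j}$. For a middle scenario $i$ of free group $j$, Fenchel's inequality and \eqref{eq:pisub} give
\[
l(z_i')\ge l(\hat z_i)+(\pi_i+\zeta_j)(z_i'-\hat z_i)-\bigl[l_j^*(\pi_i+\zeta_j)-l_j^*(\pi_i)-\zeta_j\hat z_i\bigr].
\]
The numbers $\pi_i$ and $\pi_i+\zeta_j$ lie within $0.51\kappa h$ of $\kappa\bar s_j$. The upper and lower values of $\pi$ lie on opposite sides of $\kappa\bar s_j$, at distance at least $0.99\kappa h$. By \eqref{eq:pisub}, the upper and lower losses of $\hat z$ are subgradients of $l_j^*$ at those two values. Lemma~\ref{lem:smooth}, applied to $l_j^*$, therefore bounds the average of the bracket over the group's middle scenarios by $(U_j-L_j)Hx^2$, where $U_j$ and $L_j$ belong to $\hat z$. By \eqref{eq:constraints}, the average of $U_j-L_j$ over $j$ is at most $\gamma/4$. Also $\frac1d\,e_{r+1}^\top(\bar p'-\bar p)\ge\gamma x'$, by (R1) and the new constraint.

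For the other free scenarios, use $l(z_i')\ge l(\hat z_i)+\pi_i(z_i'-\hat z_i)$. For all free scenarios, $l(z_i'-\Delta)\ge l(z_i')-2\Delta$. For tied scenarios, $l(z_i'-\Delta)\ge l(\hat z_i)+\pi_i(z_i'-\hat z_i)-\sigma_i\Delta$. Summing these inequalities yields
\[
\lambda=\E\,l(z'-\Delta)\ge\lambda+\ip\pi{z'-\hat z}-2\Delta+\frac{\kappa h\gamma}{24}\,x\Bigl(x'-\frac x4\Bigr).
\]
By \eqref{eq:pivalid} and \eqref{eq:Delta}, $x'\le x/4+576\,bx/(h\gamma)\le x/2$.
\end{proof}

\subsection{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that the method makes exactly $T$ calls. Start with no links. A repeated query receives its earlier answer. For a new query at call $t$, put $a=(t-1)/(2T)$ and solve the query on the current polytope. While the clean weight exceeds $a+1/(2T)$, add a link with $a_{r+1}=a$ and solve again. By Lemma~\ref{lem:halve}, this takes at most $\lceil\log_2(2T)\rceil$ links. Let $(z_t,\sigma_t)$ be the last solution. Answer with the $t$th unit vector as the portfolio, the losses $z_t$, and the density $\sigma_t$. The whole run uses at most $d/10$ links and $d/5$ solutions, so Lemma~\ref{lem:links}(a) applies throughout.

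Let $Z$ be the final polytope. The losses $z_t$ returned at call $t$ have clean weight at most $t/(2T)\le1/2$. By Lemma~\ref{lem:links}(c), $z_t\in Z$. By Lemma~\ref{lem:links}(b), $z_t$ minimizes $\ip{\sigma_t}\cdot$ on $Z$.

We next exhibit a good point $z^*$. Take all $\mu_q=0$ and $U_j=L_j=p_{jk}=\frac hB\sum_qe_{qj}$, and let the first constraint determine $\beta$. By (R1) and (R3), these numbers lie in $[-h,h]$ and $\frac1d\,e_q^\top\bar p\ge h/(2B)=\gamma$ for every $q$. So $z^*\in Z$. The vectors $z^*$ and $s^\psi$ are similarly ordered for every $\psi\in\Psi$. Indeed, both are nondecreasing from group to group, $z^*$ is constant on each free group, and $s^\psi$ is constant on each tied group. For every $z\in Z$, a direct computation gives
\begin{equation}\label{eq:value}
\ip{s^\psi}z=\ip sc+b\mu_0+\frac{h^2}{24d}\sum_{q\ge1}\mu_q\,\psi^\top f_q .
\end{equation}
Hence $\varrho(z^*)=\ip{s^\psi}{z^*}=\ip sc$ for every $\psi\in\Psi$.

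Now fix $\psi=\frac1B\sum_qf_q$, which lies in $\Psi$ by (R3). By (R2) and (R3), $\psi^\top f_q\ge d/(2B)$. Since $h^2/(48B)\ge b$, equation \eqref{eq:value} and the bound on the clean weight give
\[
\ip{s^\psi}{z_t}\ge\varrho(z^*)+b/2\qquad\text{for every }t .
\]

Finally, let $w$ be the output of the method. Give asset $t$ the losses $z_t$ for $t\le T$. One of the last two assets has weight at most $1/2$ in $w$. Give that asset the losses $z^*$, and give the other the losses $z_1$. All attainable loss vectors lie in $Z$, so every answer is exact for this market. Moreover,
\[
\varrho(z(w))\ge\ip{s^\psi}{z(w)}\ge\varrho(z^*)+b/4\ge\mathrm{OPT}+b/4 .
\]
Since $b$ is of order $d^{-5/2}(\log d)^{-1/2}$ and $d$ is of order $T\log T$, the theorem follows.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

A solver for UBSR portfolio problems can minimize every law-invariant convex risk measure, also under stochastic dominance constraints. For deterministic methods, $\widetilde\Theta(\eps^{-2/5})$ calls are necessary and sufficient in the worst case. The count is the same, up to logarithms, whether the calls are solved exactly or only to duality gap $\eps/4$. Algorithm~\ref{alg:main} uses exact barycenters, and we have not implemented it. Sampling methods such as that of Bertsimas and Vempala (2004) are a natural starting point for a practical version. The exact logarithmic factors and the complexity of randomized methods remain open.

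\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Acerbi, C. (2002). Spectral measures of risk: A coherent representation of subjective risk aversion. \textit{Journal of Banking \& Finance, 26}.
\item B\"auerle, N., \& Glauner, A. (2021). Minimizing spectral risk measures applied to Markov decision processes. \textit{Mathematical Methods of Operations Research, 94}.
\item Bertsimas, D., \& Vempala, S. (2004). Solving convex programs by random walks. \textit{Journal of the ACM, 51}.
\item Birman, M. S., \& Solomyak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \textit{Matematicheskii Sbornik, 73}.
\item Bullins, B., Guzm\'an, C., Mart\'inez-Rubio, D., \& Molina, M. (2026). The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687.
\item Cen, S., Mei, J., Dai, H., Schuurmans, D., Chi, Y., \& Dai, B. (2024). Beyond expectations: Learning with stochastic dominance made practical. arXiv:2402.02698.
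\item Dai, H., Xue, Y., He, N., Wang, B., Li, N., Schuurmans, D., \& Dai, B. (2023). Learning to optimize with stochastic dominance constraints. \textit{AISTATS}.
\item Delage, E., Guo, S., \& Xu, H. (2022). Shortfall risk models when information on loss function is incomplete. \textit{Operations Research, 70}.
\item Dentcheva, D., \& Ruszczy\'nski, A. (2003). Optimization with stochastic dominance constraints. \textit{SIAM Journal on Optimization, 14}.
\item Dentcheva, D., \& Ruszczy\'nski, A. (2004). Optimality and duality theory for stochastic optimization problems with nonlinear dominance constraints. \textit{Mathematical Programming, 99}.
\item Eckstein, J., \& Svaiter, B. F. (2008). A family of projective splitting methods for the sum of two maximal monotone operators. \textit{Mathematical Programming, 111}.
\item F\"ollmer, H., \& Schied, A. (2002). Convex measures of risk and trading constraints. \textit{Finance and Stochastics, 6}.
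\item Lassas, M., Saksman, E., \& Siltanen, S. (2009). Discretization-invariant Bayesian inversion and Besov space priors. \textit{Inverse Problems and Imaging, 3}.
\item Levin, A. Y. (1965). On an algorithm for the minimization of convex functions. \textit{Soviet Mathematics Doklady, 6}.
\item Lov\'asz, L., \& Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \textit{Random Structures \& Algorithms, 30}.
\item Luxenberg, E., P\'erez-Pi\~neiro, D., Diamond, S., \& Boyd, S. (2025). An operator splitting method for large-scale CVaR-constrained quadratic programs. Preprint.
\item Nemirovski, A. S., \& Yudin, D. B. (1983). \textit{Problem complexity and method efficiency in optimization}. Wiley.
\item Newman, D. J. (1965). Location of the maximum on unimodal surfaces. \textit{Journal of the ACM, 12}.
\item Pichler, A. (2015). Premiums and reserves, adjusted by distortions. \textit{Scandinavian Actuarial Journal}.
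\item Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \textit{Acta Scientiarum Mathematicarum, 34}.
\item Rockafellar, R. T., \& Uryasev, S. (2000). Optimization of conditional value-at-risk. \textit{Journal of Risk, 2}.
\item Spencer, J. (1977). Balancing games. \textit{Journal of Combinatorial Theory, Series B, 23}.
\item Xiao, R., Ge, Y., Jiang, R., \& Yan, Y. (2023). A unified framework for rank-based loss minimization. \textit{NeurIPS}.
\item Xiao, R., Li, Z., \& Jiang, R. (2025). An alternating direction method of multipliers for utility-based shortfall risk portfolio optimization. arXiv:2510.19614.
\end{list}

\end{document}
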